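# How Many Connections Make a Hopfield Network Hard to Stabilize?

Claude

*Autonomous unpublished manuscript*

## Abstract

It is proved that the difficulty of stabilizing a Hopfield network with worst-case weights on a random $n$-vertex graph changes sharply at average degree $e/(e-1)\approx 1.582$. Below this value, with high probability, a conventional computer can stabilize all but an arbitrarily slowly growing number of the neurons in polynomial time. Above it, leaving fewer than $\lfloor n^{1/20}\rfloor$ neurons unstable is PLS-hard. The same threshold holds for exactly stable states once the few very short cycles of the graph are removed. The network itself can need $2^{n^{\Omega(1)}}$ steps under every update order as soon as the average degree exceeds 1. The threshold comes from a deterministic criterion. Stable states can be found in polynomial time whenever every cycle passes through a vertex of degree 2, whereas the problem is PLS-complete if the cycles that fail to do so are allowed to be disjoint 4-cycles.

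## 1 Introduction

On which interconnection graphs can a conventional computer outrun a Hopfield network? Parberry and Tseng [12] posed this question for the *stable state problem*, in which one is given a network and must find any stable state. A computer may solve it by imitating the network or by some other method, and the issue is whether another method can be much faster.

The following is known. Imitation can take exponential time (Haken and Luby [4]), even under every update order on graphs of small degree (Michel and Scott [10], Heimann, Hoang, and Hougardy [6]). The stable state problem is PLS-complete (Schäffer and Yannakakis [14]). Its max-cut special case is PLS-complete at degree 5 (Elsässer and Tscheuschner [3]) and easy at degree 3 (Poljak [13]). The problem is also easy whenever a state of globally minimum energy can be computed, as on graphs of bounded treewidth, or on planar graphs when all thresholds are zero. We know of no earlier class of graphs on which it is easy for arbitrary weights and thresholds while global minimization is NP-hard. Parberry and Tseng argued that it is PLS-complete on every *pliable* class, that is, every class into which all graphs can be efficiently embedded using disjoint connected sets and paths. For random graphs, this would put the onset of hardness at average degree 1.

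We show that hardness depends on a different feature of the graph. If every cycle contains a vertex of degree 2, then a stable state can be found in polynomial time, whatever the weights and thresholds. These graphs form a pliable class, so the pliability criterion is false unless all of PLS can be solved in polynomial time. Global minimization is NP-hard on them, and imitation can take exponential time under every update order. In the other direction, we show that the problem becomes PLS-complete when disjoint cycles without such a vertex are permitted.

Together these results locate the threshold for a random graph of average degree $c$, with the weights chosen after the graph. For $c<1$ imitation is fast. For $1<c<e/(e-1)$ imitation can be exponentially slow, yet a polynomial-time algorithm stabilizes all neurons except for a number that is bounded in probability. For $c>e/(e-1)$ even this task is PLS-hard. The exceptional neurons are caused by short cycles, and no exceptions are needed if the cycles of length at most $\ln\ln n$ are removed.

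Four sections follow. Section 2 gives definitions. Section 3 presents the algorithm and separates it from imitation. Section 4 proves the PLS-completeness results, and Section 5 applies both to random graphs.

## 2 Background

### 2.1 Hopfield Networks

A *Hopfield network* [7] on a simple graph $G$ has a rational weight $w_{uv}$, possibly zero, on each edge, and a rational bias $\theta_v$ (the negative of its threshold) at each vertex. Vertices are also called *neurons*. A state gives each neuron a value $s_v=+1$ (*on*, or true) or $s_v=-1$ (*off*, or false). The *field* at $v$ is
$$F_v=\theta_v+\sum_u w_{uv}s_u,$$
and $v$ is *stable* if $s_vF_v\ge0$. A state is stable if all its neurons are. A *run* repeatedly flips one unstable neuron. Each flip lowers the *energy* $-\sum_v\theta_vs_v-\sum_{uv}w_{uv}s_us_v$, so every network has a stable state. We put $\operatorname{sgn}0=+1$.

### 2.2 PLS-completeness

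PLS is the class of local search problems introduced by Johnson, Papadimitriou, and Yannakakis [9]. They proved that the following problem, FLIP, is PLS-complete. Given a Boolean circuit computing $f:\{\pm1\}^d\to\{0,\dots,2^m-1\}$, find a word $x$ such that changing one coordinate cannot increase $f$. Let $\operatorname{best}(x)$ be the first neighbor of $x$ that has the largest value among the neighbors. Then $x$ is a solution exactly when $f(\operatorname{best}(x))\le f(x)$.

## 3 Slack Hopfield Networks

The *core* of a graph is what remains after vertices of degree at most 1 are repeatedly deleted. A *junction* is a vertex of degree at least 3 in the core. A cycle is *rigid* if all its vertices are junctions, and a graph is *slack* if it has no rigid cycle. A cycle that is rigid in a subgraph of $G$ is also rigid in $G$.

**Theorem 3.1** *Given a Hopfield network and a set $Z$ of junctions meeting every rigid cycle, one can find in polynomial time a state in which every neuron outside $Z$ is stable. In particular, the stable state problem on slack graphs can be solved in polynomial time.*

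PROOF: Suppose first that $y$ has degree at most 1, with neighbor $u$ if there is one. The minimum over $s_y$ of the energy terms involving $y$ is $-|\theta_y+w_{uy}s_u|$, which is an affine function of $s_u$. Delete $y$ and absorb this function into the bias of $u$. A state of the smaller network is extended by giving $y$ the sign of its field. This makes $y$ stable. It makes no stable neuron unstable, because flipping $u$ with $y$ held fixed costs at least as much as flipping $u$ and then optimizing $y$. We may therefore assume that $G$ is its own core.

Choose a maximal independent set $R$ among the vertices of degree 2, and call its members *relays*. A cycle through a vertex of degree 2 contains both neighbors of that vertex, so it meets $R$. Hence $G-R-Z$ is a forest. By replacing $s_v$ with $-s_v$ at suitable vertices, we may assume that all weights in this forest are nonnegative.

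Fix the neurons of $Z$ arbitrarily. We will fix the neurons of the forest in rounds, and finally give each relay the sign of its field. Let $U\ne\emptyset$ be the set of forest neurons that are still free at the start of a round.

Consider a relay $y$ with neighbors $u\in U$ and $v$. For $\sigma=\pm1$, let $\gamma_{y,u}(\sigma)$ be the least value of $\sigma w_{uy}s_y$ when $s_u=\sigma$, $s_y=\operatorname{sgn}F_y$, and $s_v$ ranges over its remaining possible values. Suppose that $v\in U$ too, and put
$$\alpha=|w_{uy}|,\qquad\beta=|w_{vy}|,\qquad \Delta=\operatorname{sgn}(\theta_y+\alpha-\beta)-\operatorname{sgn}(\theta_y-\alpha+\beta).$$
Directly from the definition,
$$\gamma_{y,u}(+1)+\gamma_{y,u}(-1)=\alpha\Delta,\qquad \gamma_{y,v}(+1)+\gamma_{y,v}(-1)=-\beta\Delta .$$
These four numbers sum to $(\alpha-\beta)\Delta$, which is nonnegative because sgn is nondecreasing. If $v$ is already fixed, absorb it into $\theta_y$ and take $\beta=0$ to see that $\gamma_{y,u}(+1)+\gamma_{y,u}(-1)\ge0$.

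For $u\in U$ define
$$\Gamma_u(\sigma)=\sigma\Big(\theta_u+\sum_{v\text{ fixed}}w_{uv}s_v\Big)+\sum_{y\in R,\ y\sim u}\gamma_{y,u}(\sigma).$$
We have just shown that $\sum_{u\in U}(\Gamma_u(+1)+\Gamma_u(-1))\ge0$. Choose $\sigma$ with $\sum_{u\in U}\Gamma_u(\sigma)\ge0$. For $P\subseteq U$ put
$$\Phi(P)=\sum_{u\in P}\Gamma_u(\sigma)-w(P,U\setminus P),$$
where $w(\cdot,\cdot)$ denotes the total weight between two sets. For $u\in P$,
$$\Phi(P)-\Phi(P\setminus\{u\})=\Gamma_u(\sigma)+w(u,P\setminus\{u\})-w(u,U\setminus P).\tag{1}$$
Start with $P=U$, and delete neurons for which (1) is negative, one at a time, until there are none. Every deletion strictly increases $\Phi$. Since $\Phi(U)\ge0=\Phi(\emptyset)$, the final set $P$ is nonempty.

Fix all neurons of $P$ to $\sigma$. However the other neurons of $U$ are later fixed, the final value of $s_uF_u$ for $u\in P$ is at least the right side of (1). Thus every neuron of $P$ will be stable. Each round fixes at least one neuron, so the algorithm runs in polynomial time. □

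The deletion step is the familiar way of finding a cohesive set in a coordination game (compare Morris [11]). The inequality for relays is what guarantees that the set is nonempty.

**Corollary 3.2** *There is a pliable class of graphs on which the stable state problem can be solved in polynomial time and minimizing the energy is NP-hard.*

PROOF: Take the graphs obtained by subdividing every edge of an arbitrary graph once. This class is pliable, and its members are slack. Replacing an edge of weight $w$ by edges of weights $w$ and $|w|$, through a neuron of bias zero, changes the minimum energy by $-|w|$. So max-cut reduces to energy minimization on this class. □

Consequently Lemma 4.1 of [12] is false unless every PLS problem can be solved in polynomial time. The argument given there preserves global optima, but not local ones.

Our lower bounds must work on graphs with long paths whose lengths we cannot choose, so we describe them as follows. A *design* is a Hopfield network together with some directed *wires* between its neurons. A wire has a *weight* $A\neq0$ and a *cost* $C>|A|$. The *load* $\tau_v$ of a neuron is the total cost of the wires leaving it.

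A *realization* of a design replaces each wire by a path with at least one interior neuron. Interior neurons have bias zero. The first edge has weight $C$, the last has weight $A$, and the others have positive weights strictly decreasing between $C$ and $|A|$. An interior neuron is then stable exactly when it agrees with its predecessor. The value of the last interior neuron is the value that the wire *delivers*.

For a neuron $v$ of the design, put
$$X_v=\theta_v+\sum_u w_{uv}s_u+\sum_{\text{wires }u\to v}A\,s_u.$$
In a stable state of any realization we have $F_v=X_v+\tau_vs_v$. Therefore
$$|X_v|>\tau_v\quad\Longrightarrow\quad s_v=\operatorname{sgn}X_v.\tag{2}$$

The next construction adapts the tripling gadget of Michel and Scott [10] so that it tolerates wires.

**Theorem 3.3** *For every $m$ there is a design with $O(m)$ neurons and $O(m)$-bit weights such that every realization is slack, and every run from the all-off state to a stable state has at least $3^m$ flips. The edges of the design form disjoint three-leaf stars. Each leaf meets at most three wires, and every other neuron at most five.*

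PROOF: Stage 0 is a neuron $r_0$. For $1\le j\le m$, stage $j$ has neurons $r_j,a_j,u_{j,1},u_{j,2},u_{j,3}$, with an edge of weight $(-1)^{i-1}$ between $a_j$ and $u_{j,i}$. There is one further neuron $a_{m+1}$. Write $u_{j,0}=r_j$, $e_0=r_0$, and $e_j=u_{j,3}$. The wires are

- $e_j\to a_{j+1}$, of weight 4;
- $u_{j,i}\to r_{j-1}$ for $i=0,1,2$, of weight $(-1)^i(1+\tau_{r_{j-1}})$;
- $u_{j,i-1}\to u_{j,i}$ for $i=1,2,3$, of weight $\tau_{u_{j,i}}$.

Each cost is twice the magnitude of the weight. These rules determine the weights from stage 0 upward, with growth by a constant factor per stage. The neuron $r_m$ has bias $1+\tau_{r_m}$, and all other biases are zero. Every cycle of a realization uses a wire, so the realization is slack.

Each $a_j$ follows the value delivered to it. Each $r_j$ with $j<m$ follows the majority of its three signed inputs, and $r_m$ follows its bias. For $i\ge1$, the neuron $u_{j,i}$ is stable if it agrees with its incoming wire and with the first interior neuron of some outgoing wire. If its incoming wire delivers one value while all its outgoing wires hold the other, these contributions cancel, and it follows $(-1)^{i-1}s_{a_j}$.

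Say that stages $0,\dots,j$ *rest at* $\sigma$ if all their neurons, and all interior neurons of wires leaving them, have value $\sigma$. Suppose that they rest at $\sigma$, and that the value which $r_j$ follows becomes and remains $-\sigma$. We claim that, under every update order, the wire from $e_j$ eventually delivers $-\sigma$. Moreover, at that moment the stages rest at $-\sigma$, and $r_0$ has flipped $3^j$ times.

This is clear for $j=0$. For $j\geq1$, three phases occur in order.

1. The neuron $r_j$ flips, and the signed inputs of $r_{j-1}$ become $(-\sigma,-\sigma,\sigma)$. By induction the lower stages come to rest at $-\sigma$. Only then can $a_j$, and after it $u_{j,1}$, flip to $-\sigma$.
2. The inputs become $(-\sigma,\sigma,\sigma)$, and the lower stages return to $\sigma$. Only then can $a_j$ return to $\sigma$, which permits $u_{j,2}$ to flip.
3. The inputs become $(-\sigma,\sigma,-\sigma)$, and the lower stages come to rest at $-\sigma$. Then $a_j$ and $u_{j,3}$ flip.

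No $u_{j,i}$ flips back, since one of its outgoing wires has delivered its new value before $a_j$ changes again. Every other wire leaving stage $j$ has delivered before $u_{j,3}$ flips. This proves the claim, and the case $j=m$ proves the theorem. □

## 4 PLS-completeness Results

We now show that rigid cycles suffice for hardness, even when they are disjoint, have lengths that we do not control, and communicate only through wires. We first record the standard method of evaluating a circuit with decreasing weights (compare [14]).

**Lemma 4.1** *Let a Boolean circuit and a rational $\eta>0$ be given. Using only wires and new neurons that meet at most three wires, one can attach the circuit to given input neurons so that its output wires deliver the correct values in every stable state. Each input neuron gains one outgoing wire, of cost less than $\eta$. There may be any number of output wires for each output. They have a common weight $\varepsilon<\eta$, with $\log(\eta/\varepsilon)$ linear in the size of the circuit plus the number of output wires.*

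PROOF: Use NAND gates of fan-out at most 1 and copy gates of fan-out at most 2, numbered $1,\dots,N$ in topological order. Gate $j$ has $X=A_j(1-s-s')$ or $X=A_js$, where $s,s'$ are its inputs and $A_j=\eta5^{-j}$. Output wires have weight $A_{N+1}$. Each cost is twice the magnitude of the weight. The load of gate $j$ is at most $4A_j/5$, so (2) applies. □

A *ring* consists of a cycle
$$z,\ g^-,\ v,\ g^+,\ q_1,\dots,q_r\qquad(r\ge0)$$
and two further vertices $h^+,h^-$ adjacent to $z$. Its length is $r+4$. The vertices $z,h^+,h^-$ have two *ports* each, and the other vertices have one. Ports are the places where wires may be attached.

**Lemma 4.2** *There is a polynomial $p$ with the following property. Given a FLIP instance of size $\ell$ and any $p(\ell)$ disjoint rings of length at most $L$, one can construct in polynomial time a design such that:*

1. *all its edges lie in the rings, and no ring vertex meets more wires than it has ports;*
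2. *it has at most $p(\ell)L$ other neurons, each meeting at most five wires;*
3. *every stable state of every realization yields a solution of the instance in polynomial time.*

PROOF: The design has one *level* for each bit position $i=0,\dots,m-1$ of $f$. Level $i$ holds a word $x_i\in\{\pm1\}^d$ and has an *accept* neuron $t_i$. Let $C_i$ be a NAND circuit for the predicate
$$C_i(x,t):\qquad f(x)\ \ge\ 2^i+\sum_{j>i,\ t_j\text{ on}}2^j .$$
Let $x^*$ be the word held by the lowest level whose accept neuron is on, or a fixed word if there is no such level. Put $y=\operatorname{best}(x^*)$. We will arrange that in every stable state
$$t_i\text{ on}\Longrightarrow C_i(x_i,t),\qquad\qquad t_i\text{ off}\Longrightarrow\text{not }C_i(y,t).\tag{3}$$

This suffices. Put $T=\sum_{t_i\text{ on}}2^i$. The first implication gives $f(x^*)\ge T$. If $f(y)>T$, then at the highest bit $i$ where these numbers differ, $t_i$ is off and $C_i(y,t)$ holds. This contradicts the second implication. Hence $f(y)\le T\le f(x^*)$, and $x^*$ is a solution.

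*Registers.* Level $i$ has a scale $W=W_i$, chosen below. It uses one ring as a *register* for each input of $C_i$ and for each arc of $C_i$. The value of a register is $s_z$. The registers for the inputs $x$ are *data* registers, and their values form $x_i$. Those for the inputs $t_j$ are *context* registers. Ring edges that are not mentioned below have weight zero.

A *tie* of strength $H$ and polarity $b=\pm1$ from a neuron $g$ to a neuron $q$ is an edge of weight $bH$, together with biases $-H$ at $g$ and $bH$ at $q$. It contributes
$$H(bs_q-1)\ \text{ to }X_g,\qquad bH(1+s_g)\ \text{ to }X_q.$$
In particular, it has no effect on $q$ while $g$ is off.

Write $q_0=g^+$ and $q_{r+1}=z$. In every register, tie $q_j$ to $q_{j+1}$ with strength $(j+1)W$ and polarity $+$, for $0\le j\le r$. Tie $g^-$ to $z$ with strength $W$ and polarity $-$. We call $g^\pm$ the *read gates*. In an arc register, tie each *write gate* $h^b$ to $z$ with strength $W$ and polarity $b$. In a data register, do this for $h^+$ only, and call it the *display gate*.

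Every register has an *advice* bit, specified below. It is supplied to each of $z,q_1,\dots,q_r$ by a wire whose weight is less than 1 and greater than the load of the receiving neuron.

*The signal.* Each level has an acyclic flowchart of *signal neurons* that evaluates $C_i$. It begins at a *start* neuron and has one block for each node of $C_i$, in topological order and ending with the output gate.

To read a register, the flowchart enters its neuron $v$ and leaves by $g^+$ or $g^-$. The block for an input reads the register of that input. The block for a NAND gate reads the register of its first incoming arc and, if that is true, the register of the second. Each block then has one branch for each value $b$ of its node. This branch begins with an OR neuron, fed by the one or two read gates that establish the value $b$. It continues through the write gates $h^b$ of all arcs leaving the node. Another OR neuron merges the two branches and feeds the next block. In the last block, the two branches are just the accept neuron $t_i$ and a *reject* neuron.

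Number the signal neurons $0,\dots,N$ in topological order, giving the two read gates of a register the same number. Put $A_j=W-2j\delta$, where $\delta>0$ is chosen below. A flowchart connection into neuron $j$ is a wire of weight $A_j$ and cost $A_j+\delta$. The exceptions are the connections from $v$ to its read gates, which are ring edges of weight $J=A_j$. Give $v$ the bias $J$, and give a two-input OR neuron numbered $j$ the bias $A_j$.

Finally, join the reject neuron to the start neuron by a wire of weight $-A_{N+1}$ and cost $A_{N+1}+\delta$.

*Connections between levels.* Use Lemma 4.1 with $\eta=W_i/4$ to make copies of $t_i$, carried by wires of some weight $W_i'$. Send one copy to each display gate of level $i$, and one to the neuron $z$ of each context register for $t_i$ in the lower levels. Choose the scales successively so that $W_0'\ge4$ and $W_i'\ge2LW_{i-1}$.

Apply Lemma 4.1 twice more. The first circuit has $\eta=1$ and output weight $\varepsilon_1$. It reads the accept neurons and display gates, selects the word displayed by the lowest accepting level (or the fixed word), and applies $\operatorname{best}$. The result is the advice for the data registers of every level.

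The second circuit has $\eta=\varepsilon_1/2$ and output weight $\varepsilon_2$. It reads the accept neurons and the neurons $z$ of the data registers, and evaluates every $C_i(x_i,t)$. It advises each arc or context register of its correct value in this evaluation. It also sends the value $C_i(x_i,t)$ to the start neuron of level $i$.

In each level choose $\delta$ with $2(N+1)\delta<\varepsilon_2$. This completes the design. Conditions 1 and 2 hold, and all numbers have polynomially many bits.

*Behavior of a register.* Fix a stable state. A signal neuron numbered $j\ge1$ has load less than $A_j$. For the accept neuron this holds because $W/4+2<W/2<A_j$. By (2), the OR neurons compute OR. Likewise, a read or write gate is on exactly when its predecessor in the flowchart is on and the neuron to which it is tied agrees with its polarity. A display gate is on exactly when $t_i$ and $z$ are on. Thus an accepting level displays $x_i$, and the advice for the data registers is $y$.

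Every register has three further properties.

**(a)** *If a gate of polarity $b$ is on, then $s_z=b$.* This needs proof only for $g^+$. If $q_{j+1}$ is off and $1\le j\le r$, then
$$X_{q_j}\le-2(j+1)W+2jW+1<0.$$
So if $g^+$ is on, then $q_1,\dots,q_r,z$ are all on.

**(b)** *If $s_z$ and the advice are both $+1$, then $q_1$ is on.* Indeed, $X_{q_j}>0$ whenever $q_{j+1}$ is on and the advice is $+1$.

**(c)** *If no gate of polarity opposite to the advice is on, then $s_z$ equals the advice.* In a context register this conclusion always holds, since the copy of $t_j$ has weight at least $2LW$ and outweighs everything else at $z$. Consider any other register. If the advice is $+1$, no tie contributes negatively to $X_z$. If it is $-1$, then $g^+$ is off, so $q_1,\dots,q_r$ are off in turn, and no tie contributes positively. In both cases (2) applies.

By (a), at most one read gate of a register is on. If $v$ has number $j$ and its predecessor has value $s$, then
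$$X_v=A_js+J(1+s_{g^+}+s_{g^-})=A_js\pm J.$$
Since $J<A_j$ and $v$ has load zero, $v$ copies its predecessor.

*Behavior of a level.* The start neuron has load less than $W$, and $W<A_{N+1}+\varepsilon_2$. It is therefore on if reject is off and $C_i(x_i,t)$ is true. It is off if reject is on and $C_i(x_i,t)$ is false.

Suppose that the start neuron is off. Then all signal neurons and display gates of the level are off. By (c), $x_i=y$. Since reject is off, $C_i(y,t)$ must be false.

Suppose that the start neuron is on. Every other signal neuron that is on has a predecessor that is on, and no neuron has two successors that are on. The signal neurons that are on therefore form a path from the start. By (a) and induction along this path, every read and write on it has the correct value for $C_i(x_i,t)$.

We claim that the path reaches accept or reject. Otherwise the display gates are off, and the path ends either just before a write gate or at a neuron $v$. In the first case, all gates of the register to be written are off. By (c) it holds the correct value, so the write gate is on, a contradiction. In the second case, the only gate of the register that can be on is a write gate agreeing with the advice. By (c) and (b), one of its read gates is on, again a contradiction.

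The path cannot end at reject, since then $C_i(x_i,t)$ would be false and the start neuron would be off. So $t_i$ is on and $C_i(x_i,t)$ is true. This proves (3). □

**Theorem 4.3** *The stable state problem is PLS-complete on graphs of maximum degree 5 in which the cycles containing no vertex of degree 2 are vertex-disjoint 4-cycles.*

PROOF: The problem is in PLS. For hardness, apply Lemma 4.2 with rings of length 4, delete the edges of weight zero, and take a realization with one interior neuron per wire. □

To transfer these constructions to a given graph, we use the following substitute for pliability. A *star* is a copy of $K_{1,3}$ with five ports at its center and three at each leaf. A *kit* in $G$ is a collection of rings and stars in $G$, together with a tree in $G$ for each port. Each tree must be adjacent to the vertex carrying its port. All the rings, stars, and trees must be vertex-disjoint, and every two of the trees must be joined by an edge.

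**Lemma 4.4** *Let $k\ge3$, and let a kit in $G$ with $k^3$ stars be given.*

1. *Some network on $G$, with weights of polynomial bit length, has a state from which every run needs at least $3^k$ flips to reach a state with fewer than $k$ unstable neurons.*
2. *If the kit also has $k^2$ rings of length at most $k$, then every FLIP instance of size $\ell$ with $p(\ell)\le k$ reduces in polynomial time to finding a state with fewer than $k$ unstable neurons in a network on $G$.*

PROOF: Any pairing of ports can be joined by disjoint paths through their trees. A neuron that meets only wires can be placed at the center of a star. We can therefore realize $k$ disjoint designs from Theorem 3.3, with $m=k$, or from Lemma 4.2, with $L=k$. Set all remaining weights and biases to zero. If fewer than $k$ neurons are unstable, then one of the $k$ realizations is stable. □

## 5 Random Interconnection Graphs

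Fix a rational $c>0$, and let $G=G(n,c/n)$ contain each possible edge independently with probability $c/n$. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$. Put $k=\lfloor n^{1/20}\rfloor$. For $c>1$, let $\lambda(c)$ be the positive solution of
$$\lambda=c(1-e^{-\lambda}).$$
It increases with $c$, and equals 1 at $c^*=e/(e-1)$. The next two lemmas show that $\lambda$ is the branching factor of the junctions.

**Lemma 5.1** *If $1<c<c^*$, there are constants $K$ and $\rho<1$ such that the probability that $G$ has a rigid cycle longer than $L$ is at most $K\rho^L+o(1)$, uniformly in $L$.*

PROOF: We use two known facts. First, for each fixed $d\ge2$, the number of vertices of degree $d$ in the core, divided by $n$, tends in probability to $e^{-\lambda}\lambda^d/d!$ (see Ding, Lubetzky, and Peres [2]). Second, a uniformly random pairing of half-edges gives a simple graph with probability bounded away from zero, provided that $\sum d_v\to\infty$ and $\sum d_v^2=O(\sum d_v)$ (Janson [8]).

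Let $d_v$ denote degrees in the core, and put
$$M=\sum_v d_v,\qquad S=\sum_{v:\,d_v\ge3}d_v(d_v-1).$$
Core degrees are bounded by the binomial degrees in $G$, so large degrees contribute negligibly to these sums. By the first fact, in probability,
$$M/n\to\lambda(1-e^{-\lambda}),\qquad S/n\to\lambda^2(1-e^{-\lambda}).$$
Fix $\rho$ with $\lambda<\rho<1$. With high probability $M=\Theta(n)$ and $S\le\rho(M-1)$. Condition on such a degree sequence. The core is then uniform among the simple graphs with that sequence, since exchanging it for any other such graph preserves the probability of $G$.

Let $N$ be the number of junctions. In the random pairing, Maclaurin's inequality bounds the expected number of cycles of length $\ell\le N$ on the junctions by
$$\frac{S^\ell\prod_{i=0}^{\ell-1}(1-i/N)}{\prod_{i=0}^{\ell-1}(M-1-2i)}\ \le\ \Big(\frac S{M-1}\Big)^\ell\ \le\ \rho^\ell .$$
The first inequality uses $2N\le M-1$. Sum over $\ell>L$ and divide by the probability that the pairing is simple.  □

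Large subdivisions of complete graphs have long been known to exist for $c>1$ (Ajtai, Komlós, and Szemerédi [1]). We also need cycles with a port at every vertex. We find them by the usual method of growing trees and joining them with reserved edges.

**Lemma 5.2** *If $c>1$, a randomized polynomial-time algorithm finds, with high probability, a kit in $G$ with $k^3$ stars. If $c>c^*$, the kit can also be given $k^2$ rings of length $O(\log n)$.*

PROOF: Choose a rational $c'<c$ that exceeds 1, or exceeds $c^*$ in the second case. Write $G=G_0\cup G_1\cup G_2$, where the three random graphs are independent and have edge probabilities $p_0=c'/n$, $\Theta(1/n)$, and $\Theta(1/n)$. Given $G$, the algorithm samples this decomposition edge by edge.

We grow a forest in $G_0$. A vertex is *used* once it has been made a root or a child. To *expand* a used vertex, examine the first $n'=n-\lceil n^{0.9}\rceil$ unused vertices, and make its neighbors among them its children. No vertex is expanded twice, so no pair is examined twice. While at most $n^{0.9}$ vertices are used, we are thus revealing parts of independent Galton–Watson trees with offspring distribution $\operatorname{Bin}(n',p_0)$. We argue in these possibly infinite trees, and check the bound on used vertices at the end.

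Call a vertex *alive* if it has infinitely many descendants. The probability $\beta_n$ of this tends to $\lambda(c')/c'$. A tree has exactly $j$ vertices with probability at most
$$\Pr[\operatorname{Bin}(jn',p_0)\le j-1]=e^{-\Omega(j)}.$$
When a vertex is first used, its subtree is independent of everything revealed so far. By a union bound, with high probability every used vertex has at most $\ln n$ children, and is alive if it has at least $\ln^2n$ descendants. We can therefore test whether a vertex is alive with $O(\log^2n)$ expansions.

Call a vertex *forked* if it has at least two alive children. This has probability bounded away from zero. Starting from a forked vertex and repeatedly passing to forked children gives another Galton–Watson tree. Indeed, given which children are alive and which are forked, the subtrees of the forked children are independent copies of the original tree conditioned on its root being forked.

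A vertex with a specified forked child is itself forked exactly when some other child is alive. The offspring mean of the new tree is therefore
$$\mu_n=n'p_0\bigl(1-(1-p_0\beta_n)^{n'-1}\bigr)\longrightarrow\lambda(c'),$$
and its offspring variance is bounded.

Suppose that $c'>c^*$, so that this limit exceeds 1. Choose $D=O(\log n)$ with $\mu_n^D\ge2n^{0.6}$. Call a forked vertex *rich* if at least $n^{0.6}$ proper descendants can be reached from it by downward paths of length at most $D$ consisting of forked vertices. Generation $D$ of the new tree has mean size $\mu_n^D$ and second moment $O(\mu_n^{2D})$. By the Paley–Zygmund inequality, a vertex is rich with probability bounded away from zero. Breadth-first search tests richness using $n^{0.6}(\log n)^{O(1)}$ vertices.

Now try new roots one at a time. A root gives a star if it has eight children, of which five are alive and the other three have three alive children each. It is a candidate for a ring if it has six children, of which two are rich, two others are forked, and the remaining two are alive. The first event has probability bounded away from zero, and so does the second when $c'>c^*$. With high probability, $O(k^3)$ trials supply all the stars and candidates that we need.

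Two disjoint sets of at least $n^{0.6}$ vertices fail to be joined in $G_1$ with probability $\exp(-\Omega(n^{0.2}))$. So, with high probability, for every candidate an edge of $G_1$ joins the descendant sets found below its two rich children. This closes a cycle of length between 5 and $2D+3$. Take the root as $z$ and its two other forked children as $h^\pm$. Every cycle vertex other than $z$ is forked and has at most one child on the cycle, so it has an alive child off the cycle.

Every port of every ring and star can now be assigned its own alive child outside the rings and stars. The subtrees of these children are disjoint from one another and from the rings and stars. From each child, grow a tree of $\lceil n^{0.6}\rceil$ vertices. With high probability, $G_2$ joins every two of these $O(k^3)$ trees. This completes the kit. The number of vertices used is $k^3n^{0.6}(\log n)^{O(1)}$, which is less than $n^{0.9}$. □

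We can now state the main result. In it, the weights and biases may depend arbitrarily on $G$.

**Theorem 5.3** *Let $G=G(n,c/n)$ for a fixed rational $c>0$, and let $k=\lfloor n^{1/20}\rfloor$.*

1. *There is a deterministic polynomial-time algorithm with the following property. If $c<e/(e-1)$ and $\omega(n)\to\infty$, then with high probability it finds, for every network on $G$, a state with at most $\omega(n)$ unstable neurons. With probability bounded away from zero, it finds a stable state of every network on $G$.*
2. *If $c<1$, then with high probability every run of every network on $G$ has polynomial length. If $c>1$, then with high probability some network on $G$, with weights of polynomial bit length, has a state from which every run needs at least $3^k$ flips to reach a state with fewer than $k$ unstable neurons.*
3. *If $c>e/(e-1)$, then finding a state with fewer than $k$ unstable neurons is PLS-hard in the following sense. There is a constant $\gamma>0$ such that, with high probability, randomized polynomial-time preprocessing of $G$ gives a polynomial-time reduction from all FLIP instances of size at most $n^\gamma$ to this problem on $G$.*

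PROOF: For part 1, build $Z$ by repeatedly finding a rigid cycle disjoint from $Z$ and adding one of its vertices. Then apply Theorem 3.1. The size of $Z$ is at most the number of rigid cycles. This number cannot decrease when edges are added, so we may assume that $c>1$. For fixed $L$, the expected number of cycles of length at most $L$ is bounded. Together with Lemma 5.1, this shows that the number of rigid cycles is bounded in probability.

For a sufficiently large fixed $L$, the probability that there is no rigid cycle longer than $L$ is at least $1/2$ for all large $n$. Harris's inequality [5] states that decreasing events are positively correlated. Applying it to this event and to the absence of each possible short cycle gives
$$\Pr[G\text{ is slack}]\ \ge\ \frac12\prod_{\ell=3}^L\bigl(1-(c/n)^\ell\bigr)^{n^\ell},$$
which is bounded away from zero.

If $c<1$, then with high probability every component has $O(\log n)$ vertices. Each component then has polynomially many states, and a run never returns it to an earlier one. The remaining assertions follow from Lemmas 5.2 and 4.4. □

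Thus, above the threshold, a polynomial-time algorithm that succeeds for all weights with probability bounded away from zero over $G$ would solve every PLS problem in randomized polynomial time.

**Corollary 5.4** *Let $G^\circ$ be obtained from $G(n,c/n)$ by deleting every edge that lies on a cycle of length at most $\ln\ln n$. If $c<e/(e-1)$, then with high probability the algorithm of Theorem 3.1 finds a stable state of every network on $G^\circ$. If $c>e/(e-1)$, then the stable state problem on $G^\circ$ is PLS-hard in the sense of Theorem 5.3.*

PROOF: A rigid cycle of $G^\circ$ is a rigid cycle of $G$ longer than $\ln\ln n$. Below the threshold, Lemma 5.1 and monotonicity exclude these with high probability. Above it, the expected number of deleted edges is at most $\sum_{\ell\le\ln\ln n}c^\ell=o(k)$. With high probability, therefore, one of the $k$ realizations in Lemma 4.4 loses no edge. □

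## Conclusion

How many connections make a Hopfield network hard to stabilize? On a random graph, the network itself can be exponentially slow once the average degree exceeds 1. Apart from the effect of a few short cycles, a conventional computer remains fast until the average degree reaches $e/(e-1)$, and beyond that point its task is PLS-hard. The second transition is caused by cycles that consist entirely of junctions. We have not settled whether the short cycles are a real obstacle to exact stability. A polynomial-time algorithm for graphs with a slowly growing number of rigid cycles would remove the exceptional neurons from Theorem 5.3.
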